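# Global Full-Shape Regulation of Statically Connected Soft Robots from Collocated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft robot that buckles under its own weight can rest in many shapes with the same actuator displacement. Global guarantees for its shape usually exclude this by assuming that elasticity dominates gravity. We replace that assumption by a weaker one: the equilibria form a regular manifold, and one of its components, the principal branch, contains all the equilibria of some input. For fully damped analytic models with this property, we prove that almost every shape on the principal branch, stable or not, can be regulated from every initial state. The controller is designed from the model but measures only the actuation coordinates. It has finite memory and bounded output, and it exists for every sampling period. The theorem covers reduced-order models with any number of inputs, and also the undiscretized planar inextensible rod with rotary inertia and Kelvin–Voigt damping. For this rod, however soft, one tendon pair anchored at the tip and one tip-angle sensor globally regulate all equilibrium shapes, with at most finitely many exceptions. No controller stabilizes an exceptional shape exponentially. These are existence results, without quantitative bounds on torque, time or noise margins.

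## 1 Introduction

A continuum soft robot has infinitely many degrees of freedom (DoF), a few actuators, and often no sensors beyond those on the actuators. The basic question of shape control is how much of the body can be commanded with these means.

Pustina et al. (2024) showed that many soft robots have *actuation coordinates* $\theta_a$, on which the inputs directly perform work. Building on Borja et al. (2022) and Pustina et al. (2022, 2023), Pustina et al. (2026) developed a family of PD- and PID-like regulators for $\theta_a$. They also asked when the entire shape converges to a prescribed one. Their global answer requires *elastic dominance*, that is, convexity of the potential in the unactuated directions, so that $\theta_a$ determines the resting shape. A sufficiently soft arm violates this condition. They illustrate the difficulty with an upright arm whose distal segment is passive, and leave such problems outside their framework.

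Other recent stability theorems are local and assume the same convexity at the target (Feliu-Talegon and Della Santina 2026; Liu et al. 2027). Unstable shapes have been studied on low-order models (Gandhi et al. 2016; Della Santina 2020; Trumić et al. 2023) and by numerical optimal control of discretized rods (Caradonna et al. 2026; Nair et al. 2026). For the rod equations themselves, Zheng and Lin (2022) use distributed inputs and full-state feedback. We know of no published theorem that globally selects a prescribed shape of a multistable continuum arm with finitely many actuators and sensors.

The closest mathematical work is that of Coron and Trélat (2004, 2006). They steer semilinear heat and wave equations along a path of steady states, using state feedback and the controllability of the unstable modes at every point of the path. For a soft robot this controllability can fail, as the example in Section 3 shows. Such failures are also a recognized obstacle in control-based continuation (Panagiotopoulos et al. 2022). In our setting, moreover, the initial state is arbitrary and unmeasured.

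This paper makes three contributions.

(i) We define *statically connected* robots, a class that contains the elastically dominated ones. For fully damped analytic models in this class, almost every equilibrium of the principal branch is stabilizable, detectable, and identified by its values of $u$ and $\theta_a$ (Theorem 1).

(ii) We show that the remaining equilibria of the branch can be crossed (Theorem 2). This yields a digital controller that measures only $\theta_a$ and globally regulates the entire shape to any of the equilibria in (i) (Theorem 3).

(iii) We verify the hypothesis for the planar continuum arm with tendons anchored at the tip, for all parameter values. For the upright arm with a passive distal segment, we obtain global regulation for almost every weight and anchor point (Theorem 4). We also treat spatial and planar reduced-order models (Theorem 5).

Section 2 presents the models, and Section 3 states the problem. Section 4 constructs the regulators, Section 5 applies them to tendon-driven arms, and Section 6 concludes. The longer proofs are in the appendix.

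### 1.1 Notation

The configuration space is a Hilbert space $V$, with dual $V^*$ and pairing $\langle\cdot,\cdot\rangle$. Primes denote derivatives in arc length. Analytic means real analytic. A set is *null* if it has Lebesgue measure zero in every chart, and *discrete* if it has no accumulation point. The letter $c$ denotes positive constants that may change from line to line.

## 2 Preliminaries

### 2.1 Dynamic models

We write the collocated form of the dynamics in terms of the momentum $p=M(q)\dot q$:

$$
\dot p=Q(q,\dot q)-\nabla U(q)-D(q)\dot q+Au,\qquad \theta_a=A^Tq. \tag{1}
$$

Here $Q(q,v)=\nabla_q\frac12\langle M(q)v,v\rangle$, $U$ is the elastic plus gravitational energy, and $A:\mathbb R^m\to V^*$ is constant and injective. The total energy is $E=\frac12\langle M\dot q,\dot q\rangle+U$, and the state is $x=(q,p)\in X$. Throughout, a *robot* is one of the following two models.

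**Model R (reduced order).** Here $V=\mathbb R^n$, $X=\mathbb R^{2n}$, and the following holds.

**Assumption 1.** The functions $M$, $D$ and $U$ are analytic. The matrices $M$ and $D$ are symmetric, with $M\succ0$ and $D\succeq dI$ for a constant $d>0$. The functions $M$, $\partial M/\partial q$, $D$ and $\nabla^2U$ are bounded, and $\langle\nabla U(q),q\rangle\ge c_1\|q\|^2-c_2$ with $c_1>0$.

The last inequality holds for linear elasticity plus bounded gravitational forces.

**Model C (continuum).** The arm is a planar, inextensible and unshearable rod of length $L$, clamped at its base. Its tangent makes the angle $\phi(s)=\phi_0+q(s)$ with the upward vertical, where

$$q\in V=\{\psi\in H^1(0,L):\psi(0)=0\},\qquad \|\psi\|=\|\psi'\|_{L^2}.$$

The backbone is $r(s)=\int_0^s(\sin\phi,\cos\phi)$. Its mass distribution is $\mu=\rho\,ds+m_p\delta_L$, which includes a payload $m_p\ge0$. Let $w(s)=g\,\mu([s,L])$ be the weight beyond $s$. Then

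$$
\langle M\dot q,\dot q\rangle=\int|\dot r|^2d\mu+J\!\int_0^L\!\dot q^2ds,\qquad
U=\int_0^L\!\Big(\frac k2q'^2+w\cos\phi\Big)ds,\qquad
\langle D\psi,\psi\rangle=d\|\psi\|^2.
$$

The constants $\rho,J,k,d,g>0$ and the angle $\phi_0$ are arbitrary. An antagonistic tendon pair anchored at $s=\ell\in(0,L]$ applies a uniform moment $u\in\mathbb R$ on $[0,\ell]$, so that $\theta_a=q(\ell)$. Self-contact is ignored. For $\ell=L$, this is the undiscretized form of the arm in Pustina et al. (2026).

The state space is $X=V\times H_{-1/4}$, defined in Appendix A. It contains all states of finite energy. Convergence in $X$ implies $L^2$ convergence of the curvature, and uniform convergence of the backbone and its velocity.

Fix any sampling period $T>0$ and hold the input constant between samples. With $x_j=x(jT)$ and $y_j=\theta_a(jT)$, both models become

$$x_{j+1}=\Phi(x_j,u_j),\qquad y_j=\mathsf Hx_j,\qquad \mathsf H(q,p)=A^Tq.$$

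Properties 1–3 below are proved for both models in Appendix A.

**Property 1.** Solutions are unique and exist for all $t\ge0$. The map $\Phi$ is analytic, in Model C also jointly with $g$. The solution is locally Lipschitz in $(x_0,u_0)$, uniformly for $t\in[0,T]$.

**Property 2.** For each $\bar u$ there is a compact set $\mathcal K(\bar u)\subset X$ such that $\operatorname{dist}(x_j,\mathcal K(\bar u))\to0$ along every orbit with $|u_j|\le\bar u$. Under a constant input $u$, every limit point of a forward orbit is a rest state $(q,0)$ with $\nabla U(q)=Au$. The same holds as $j\to-\infty$ for a backward orbit contained in $\mathcal K(\bar u)$.

### 2.2 Equilibria

The equilibrium set is

$$\mathcal E=\{(q,u):\nabla U(q)=Au\}.$$

For $e=(q_e,u_e)\in\mathcal E$, put $x_e=(q_e,0)$, $y_e=A^Tq_e$ and

$$P_e(\lambda)=\lambda^2M(q_e)+\lambda D(q_e)+\nabla^2U(q_e).$$

**Definition 1.** A *hidden mode* of $e$ with rate $\lambda\ge0$ is a vector $\psi\ne0$ such that

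$$P_e(\lambda)\psi=0,\qquad A^T\psi=0.$$

The equilibrium is *regular* if it has no hidden mode with rate $0$. A *twin* of $e$ is a different equilibrium with the same pair $(u_e,y_e)$. An equilibrium with neither a hidden mode nor a twin is *admissible*.

The Hessian $\nabla^2U$ is symmetric and Fredholm of index zero. Regularity therefore means that $(q,u)\mapsto\nabla U(q)-Au$ has a surjective derivative at $e$. If all equilibria are regular, $\mathcal E$ is an analytic manifold of dimension $m$.

The projection $\mathrm{pr}(e)=u_e$ is proper. This follows from Assumption 1 in Model R, and from $kq'(s)=u1_{\{s<\ell\}}+\int_s^Lw\sin\phi$ in Model C. It is also onto, because $U-u^T\theta_a$ attains its minimum.

Let $\mathsf F=\partial_x\Phi$ and $\mathsf G=\partial_u\Phi$, evaluated at $(x_e,u_e)$.

**Property 3.** Outside some disc of radius less than one, the spectrum of $\mathsf F$ consists of finitely many eigenvalues of finite algebraic multiplicity. Those of modulus at least one lie in $[1,\infty)$. For each $\lambda\ge0$, the following are equivalent:

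(i) $e$ has a hidden mode with rate $\lambda$;

(ii) $\mathsf Fx=e^{\lambda T}x$ and $\mathsf Hx=0$ for some $x\neq0$;

(iii) $\xi\mathsf F=e^{\lambda T}\xi$ and $\xi\mathsf G=0$ for some nonzero $\xi\in X^*$.

If $e$ has no hidden mode, the Hautus test and pole placement on the finite-dimensional unstable part give bounded operators $\mathsf K$ and $\mathsf L$ such that

$$\mathsf F+\mathsf{GK}\quad\text{and}\quad\mathsf O=\mathsf F+\mathsf{LH}\quad\text{have spectral radius less than one.} \tag{2}$$

We will often use that such an operator is a strict contraction in some equivalent norm.

### 2.3 A class of soft robots

**Class 1.** A robot is *statically connected* if all its equilibria are regular and one connected component $\mathcal B$ of $\mathcal E$ contains all the equilibria of at least one input $u_\star$. We call $\mathcal B$ the *principal branch*.

This condition involves neither inertia nor damping, and it does not limit the number of unstable modes.

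An elastically dominated robot satisfies $\nabla^2U\succ0$ on $\ker A^T$. It has no hidden modes, and its equilibrium set is a graph over $\theta_a$. It therefore belongs to Class 1, and all its equilibria are admissible.

Connectedness cannot simply be dropped. Take $M=D=I$, $\theta_a=q_1$ and $U=\frac12(q_1^2+q_2^2)+2\cos q_2$. Then $\mathcal E$ has three regular components, and no input affects $q_2$.

### 2.4 Control objective

**Goal.** Given a desired equilibrium $e_d=(q_d,u_d)$, make the entire shape converge to $q_d$ from every initial state, using only samples of $\theta_a$.

## 3 Full-shape regulation: definition and obstructions

Write $x_d=(q_d,0)$ and $y_d=A^Tq_d$. Tildes denote deviations from $x_d$, $u_d$ and $y_d$.

**Definition 2.** A controller, with a fixed initialization, *globally regulates* $e_d$ if:

(i) $x(t)\to x_d$ and $u_j\to u_d$ for every $x_0\in X$;

(ii) there are $c>0$ and $\gamma\in(0,1)$ such that $\|\tilde x_j\|+|\tilde u_j|\le c\gamma^j\|\tilde x_0\|$ for all $x_0$ near $x_d$.

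**Problem 1.** Determine which equilibria can be globally regulated by a controller that reads only $y_j$ and stores finitely many numbers.

**Lemma 1.** If $e_d$ has a hidden mode, no controller satisfies (ii), even with access to the full state.

*Proof.* Take $\xi$ from Property 3(iii). Under (ii),
$$\xi\tilde x_{j+1}=e^{\lambda T}\xi\tilde x_j+O(\gamma^{2j}\|\tilde x_0\|^2).$$
Multiplying by $e^{-\lambda T(j+1)}$ and summing over $j$ gives $\xi\tilde x_0=O(\|\tilde x_0\|^2)$ for all small $\tilde x_0$. Hence $\xi=0$, a contradiction. ∎

Hidden modes can also lie on the way to an admissible target.

**Example.** Let $M=I$, $\theta_a=q_1$ and
$$D=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad U=q_1^2-q_1q_2+\tfrac12q_2^2+6\cos q_2 .$$
The equilibria form the single curve $q_1=q_2-6\sin q_2$, $u=2q_1-q_2$. A hidden mode exists exactly when $\lambda=1$ and $\cos q_2=1/2$. So the robot is statically connected, and the origin is admissible. All equilibria with $|q_2|\le\pi/3$ are unstable, since $\partial^2U/\partial q_2^2<0$ there. Every path in $\mathcal E$ from a stable shape to the origin thus meets an equilibrium whose linearization cannot be stabilized.

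## 4 Shape regulators

We first show that admissible shapes are abundant. We then construct a local regulator, a steering input, and a global regulator.

### 4.1 Almost every shape is admissible

With full damping, an eigenvalue can enter the right half-plane only through the origin. Regularity makes it controllable there, and analyticity propagates this information along the branch.

**Lemma 2.** Consider a family of regular equilibria whose linearizations $(\mathsf F_\sigma,\mathsf G_\sigma)$ depend analytically on a parameter $\sigma$ in a connected analytic manifold. Suppose one member has no hidden mode. Then the set of parameters with a hidden mode is closed and null. It is discrete if the manifold has dimension one.

*Proof.* Fix $\sigma_0$. By Property 3, choose $\gamma<1$ such that the spectrum of $\mathsf F_{\sigma_0}$ in $\{|\zeta|\ge\gamma\}$ lies in $[1,\infty)$. For $\sigma$ near $\sigma_0$, the spectral projection associated with $\{|\zeta|>\gamma\}$ is analytic and has constant finite rank. In an analytic basis of its range, the projected system is an analytic pair of matrices $(F_\sigma,G_\sigma)$.

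By regularity, $[\zeta I-F_\sigma,\;G_\sigma]$ has full row rank at $(\zeta,\sigma)=(1,\sigma_0)$, and hence nearby. For $\sigma$ near $\sigma_0$, each eigenvalue of $F_\sigma$ is either close to $1$ or of modulus greater than one. By Property 3, a hidden mode therefore exists exactly when $(F_\sigma,G_\sigma)$ is uncontrollable. This is the analytic condition $\det(C_\sigma C_\sigma^T)=0$, where $C_\sigma$ is the Kalman matrix.

The set in question is thus locally the zero set of an analytic function. By the identity theorem its interior is closed. The interior is not the whole manifold, so it is empty, and the conclusions follow. ∎

**Theorem 1.** For a statically connected robot, the non-admissible points of $\mathcal B$ form a closed null set. If $m=1$, this set is discrete.

*Proof.* See Appendix B, where twins are handled by a degree argument. ∎

**Corollary 1.** A statically connected robot has an input $u_r$ whose equilibria $e_1,\dots,e_I$ are finite in number, lie on $\mathcal B$, and are admissible.

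*Proof.* By properness, the inputs whose equilibria all lie on $\mathcal B$ form an open set, which contains $u_\star$. Remove from it the critical values of $\mathrm{pr}$ and the image of the non-admissible points of $\mathcal B$. Both sets are null, by Sard's theorem and Theorem 1. The fibre over any remaining input is compact and discrete. ∎

### 4.2 A regulator with local stability properties

Suppose that $e_d$ has no hidden mode, and take the operators in (2). Truncating the usual observer-based compensator gives the filter

$$
\tilde u_j=\sum_{i=1}^{\nu}\mathsf{KO}^{\,i-1}\big(\mathsf G\tilde u_{j-i}-\mathsf L\tilde y_{j-i}\big). \tag{3}
$$

Its coefficients are $m\times m$ matrices, also for the continuum. Let $\Xi_j$ consist of $\tilde x_j$ and the $2\nu$ stored vectors. We allow *errors of size $\eta$*: each measured sample, and each held value of the input, may be perturbed by at most $\eta$.

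**Lemma 3.** For large $\nu$ there are an equivalent norm and constants $\gamma<1$ and $c$ such that the closed loop (1), (3) satisfies

$$\|\Xi_{j+1}\|\le\gamma\|\Xi_j\|+c\eta \tag{4}$$

whenever $\Xi_j$ and $\eta$ are small enough.

*Proof.* The linearized, error-free plant satisfies $\tilde x_{j+1}=\mathsf O\tilde x_j+\mathsf G\tilde u_j-\mathsf L\tilde y_j$. For $j\ge\nu$, equation (3) therefore reads $\tilde u_j=\mathsf K(\tilde x_j-\mathsf O^\nu\tilde x_{j-\nu})$, and
$$\tilde x_{j+1}=(\mathsf F+\mathsf{GK})\tilde x_j-\mathsf{GKO}^\nu\tilde x_{j-\nu}.$$
Choose a norm, and then $\nu$, such that $\|\mathsf F+\mathsf{GK}\|+\|\mathsf{GKO}^\nu\|<1$. The linearized closed loop is then exponentially stable, so it is a strict contraction in an equivalent norm. The nonlinear closed-loop map is $C^1$ in $\Xi$ and in the errors, which gives (4). ∎

### 4.3 Steering along the principal branch

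Write $x\rightsquigarrow x'$ if finite input sequences take $x$ arbitrarily close to $x'$. This relation is transitive because $\Phi$ is continuous.

The next lemma crosses equilibria with hidden modes. It uses a bounded noncausal solution of a hyperbolic system, an idea familiar from stable inversion (Devasia et al. 1996).

**Lemma 4.** Every regular equilibrium $e_0$ has a neighbourhood $\mathcal N$ in $\mathcal E$ with the following property. If $e_-,e_+\in\mathcal N$ and $e_-$ has no hidden mode, then $x_{e_-}\rightsquigarrow x_{e_+}$.

*Proof.* Translate $(x_{e_0},u_{e_0})$ to the origin. The only possible spectral point of $\mathsf F$ on the unit circle is $1$, and it is controllable by regularity. Hence there is $\mathsf K_0$ such that $\mathsf F_0=\mathsf F+\mathsf{GK}_0$ has no spectrum on that circle.

Put $\Psi(x,v)=\Phi(x,\mathsf K_0x+v)$. For small $v$, the map $\Psi(\cdot,v)$ has exactly one small fixed point. For $v_\pm=u_{e_\pm}-\mathsf K_0x_{e_\pm}$, that point is $x_{e_\pm}$.

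Consider the equation $x_{j+1}=\Psi(x_j,v_j)$, $j\in\mathbb Z$, in the space of sequences that have limits at both ends, with the supremum norm. Its linearization in $x$ is $(x_j)\mapsto(x_{j+1}-\mathsf F_0x_j)$. This operator is invertible, its inverse being convolution with the exponentially decaying Green kernel of $\mathsf F_0$.

Take $v_j=v_-$ for $j<0$ and $v_j=v_+$ for $j\ge0$. If $\mathcal N$ is small, the implicit function theorem gives a small solution $x_j^*$. Its limits are small fixed points of $\Psi(\cdot,v_\pm)$. With $u^*_j=\mathsf K_0x_j^*+v_j$, we obtain an orbit of the robot such that
$$(x_j^*,u_j^*)\to(x_{e_\pm},u_{e_\pm})\qquad\text{as }j\to\pm\infty.$$

It remains to approach this orbit from $x_{e_-}$. Let $\mathsf K_-$ be the gain in (2) at $e_-$, and use a norm in which the corresponding closed loop is a strict contraction. Apply $u_j=u_j^*+\mathsf K_-(x_j-x_j^*)$. By the mean value inequality, there is $j_0$ such that small errors $\|x_j-x^*_j\|$ do not increase as long as $j<j_0$. Starting from $x_{e_-}$ at a very negative time $i$ gives
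$$\|x_{j_0}-x^*_{j_0}\|\le\|x_{e_-}-x_i^*\|,$$
and the right-hand side tends to zero as $i\to-\infty$. Thus $x_{e_-}\rightsquigarrow x^*_{j_0}\rightsquigarrow x_{e_+}$. ∎

**Theorem 2.** For a statically connected robot, $x\rightsquigarrow x_e$ for every $x\in X$ and every $e\in\mathcal B$.

*Proof.* Let $\mathcal G$ be the set of $e\in\mathcal B$ without hidden modes such that $x\rightsquigarrow x_e$. Holding the input $u_r$ shows that $\mathcal G$ is nonempty, by Property 2 and Corollary 1.

Let $e_0\in\overline{\mathcal G}$, and let $\mathcal N\subset\mathcal B$ be an open neighbourhood given by Lemma 4. It contains a point of $\mathcal G$, so $x\rightsquigarrow x_e$ for all $e\in\mathcal N$. By Theorem 1, $\mathcal G$ is then dense in $\mathcal N$. Hence $\overline{\mathcal G}$ is open, and it equals $\mathcal B$. Taking $e_0=e$ completes the proof. ∎

### 4.4 A regulator with global stability properties

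To choose a steering input, the controller must learn where the robot is. At an admissible equilibrium, watching $\theta_a$ is enough.

**Lemma 5.** Let $e$ be admissible, let $\mathcal K=\mathcal K(\bar u)$, and let $\varepsilon>0$. There are an integer $\tau\ge1$ and $\delta>0$ such that every orbit segment $x_0,\dots,x_\tau$ along which
$$\operatorname{dist}(x_j,\mathcal K)\le\delta,\qquad|u_j-u_e|\le\delta,\qquad|y_j-y_e|\le\delta$$
satisfies $\|x_\tau-x_e\|<\varepsilon$.

*Proof.* Otherwise, take counterexamples with $\delta=1/\tau$ and $\tau\to\infty$, shifted to end at time zero. A diagonal argument gives a backward orbit $(x_j)_{j\le0}$ in $\mathcal K$ with input $u_e$, output $y_e$, and $x_0\ne x_e$. Since $e$ has no twin, Property 2 gives $x_j\to x_e$ as $j\to-\infty$.

Because $\mathsf H(x_j-x_e)=0$, the operator $\mathsf O$ of (2) at $e$ satisfies
$$x_{j+1}-x_e=\mathsf O(x_j-x_e)+o(\|x_j-x_e\|).$$
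In a suitable norm, $\|x_j-x_e\|$ is therefore nonincreasing for all sufficiently negative $j$. It tends to zero at $-\infty$, so it vanishes for those $j$. Then $x_0=x_e$, a contradiction. ∎

The controller adds a recognition phase to the classical swing-up-and-balance architecture (Spong 1995). It has three modes and starts in the first.

- **Hold.** Run (3), with the stored values set to zero on entry. As soon as the measured $|\tilde y_j|$ or the computed $|\tilde u_j|$ exceeds $\delta_d/2$, switch to Rest.
- **Rest.** Apply $u_r$. When the last $\tau+1$ samples of the current phase all lie within $\delta/2$ of the same $y_{e_i}$, switch to Steer with that index $i$.
- **Steer.** Apply a stored finite sequence $\mathbf u^i$, then switch to Hold.

**Theorem 3.** Let the robot be statically connected, and let $e_d\in\mathcal B$ be admissible. For every sampling period, the parameters above can be chosen so that the controller globally regulates $e_d$, with inputs bounded independently of the initial state. Moreover, there are $\eta_0,c>0$ such that, under errors of size $\eta\le\eta_0$,
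$$\limsup_{t\to\infty}\|x(t)-x_d\|\le c\eta\qquad\text{for every }x_0\in X.$$

*Proof.* See Appendix C. ∎

By Theorem 1, this solves Problem 1 for almost every shape on the principal branch.

## 5 Tendon-driven arms

### 5.1 The continuum arm

**Theorem 4.** Consider Model C, with arbitrary fixed values of the parameters not mentioned in each statement.

(a) Let $\ell=L$. The arm is statically connected, $\mathcal E=\mathcal B$ is a single curve, and no equilibrium has a twin. An equilibrium can be globally regulated from samples of the tip angle if and only if it has no hidden mode. This holds for all but finitely many equilibria.

(b) For all but finitely many $\ell\in(0,L)$, the arm is statically connected. Its equilibrium set consists of one unbounded curve $\mathcal B$ and finitely many closed loops. All points of $\mathcal B$ outside a discrete set can be globally regulated from samples of $q(\ell)$.

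(c) Let $\phi_0=0$. The upright shape $q=0$ can be globally regulated from samples of $q(\ell)$ for almost every pair $(g,\ell)\in(0,\infty)\times(0,L)$. For $\ell=L$, this holds for all $g$ outside a discrete set.

*Proof.* See Appendix D. ∎

Part (c) is the continuum version of the two-segment example of Pustina et al. (2026). The passive segment may be almost the whole arm. At the upright shape, the Hessian $\int(k\psi'^2-w\psi^2)$ is negative definite on any given finite-dimensional subspace once $g$ is large. The target can therefore have arbitrarily many unstable unactuated directions.

### 5.2 Reduced-order arms

Consider a clamped, inextensible and unshearable spatial arm with backbone $r$ and frame $R$, where $r'=R\mathbf e_3$ and $R'=R\hat\kappa$. Its strain is $\kappa(s)=\sum_iq_i\varphi_i(s)$, with bounded, linearly independent functions $\varphi_i$ taking values in $\mathbb R^3$.

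The mass is centred on the backbone, the cross-sections have positive definite rotary inertia, and gravity is uniform. The matrices $D\succ0$ and $A$ are constant. The elastic energy is $\frac12(q-q_0)^TK(q-q_0)$ with $K\succ0$.

We say that the arm *can be coiled* if, for some input $\hat u$, the configuration $\hat q=K^{-1}A\hat u$ has the uniform bending strain $\kappa\equiv\mathbf e_1$. The seven curvature models of Pustina et al. (2026) have this property.

**Theorem 5.**

(a) An arm that can be coiled satisfies Assumption 1 and is statically connected for almost every rest configuration $q_0$. If $m=1$, only finitely many points of $\mathcal B$ are then non-admissible.

(b) Consider the piecewise constant curvature discretization of Model C, with $\ell=L$ and $n$ equal segments. If $6kn^2>w(0)L^2$, it is statically connected with $\mathcal E=\mathcal B$. All but finitely many of its equilibria can be globally regulated from samples of the tip angle.

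*Proof.* See Appendix E. ∎

## 6 Conclusions

Global control of the entire shape does not require elastic dominance or sensing of the unactuated DoF. For fully damped analytic models, static connectedness suffices to regulate almost every shape on the principal branch. For the planar continuum arm with tendons anchored at the tip, we obtained a necessary and sufficient condition that excludes at most finitely many equilibria.

The design needs the dynamic model, and the steering phase is open loop. Its noise margin is positive but may be very small, so a practical implementation would add feedback along the maneuver. Quantitative bounds, targets on other components of $\mathcal E$, and the undiscretized spatial rod are not treated here.

# Appendix

## A Proof of Properties 1–3

### A.1 Property 1

For $|u|\le\bar u$, the energy balance of (1) is

$$\dot E=-\langle D\dot q,\dot q\rangle+u^T\dot\theta_a\le-\frac d2\|\dot q\|^2+c_0,\qquad c_0=\frac{\|A\|^2\bar u^2}{2d}. \tag{5}$$

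In Model R, the sublevel sets of $E$ are compact, and Property 1 follows from the theory of analytic ordinary differential equations. We now treat Model C.

*Spaces.* Let $\Lambda=-\partial_s^2$ with boundary conditions $\psi(0)=\psi'(L)=0$. For $a\ge0$, let $H_a$ be the domain of $\Lambda^{a/2}$, and let $H_{-a}$ be its dual. Then $H_0=L^2$, $H_1=V$ and $D=d\Lambda$.

The coefficients of a function of bounded variation in the eigenbasis $\sin((i-\frac12)\pi s/L)$ are $O(1/i)$. Hence $BV$ embeds continuously in $H_{1/4}$. It follows that $\mathcal I[f,v](s)=\int_0^sfv$ extends to a bounded bilinear map $H^1(0,L)\times H_{-1/4}\to C[0,L]$.

Put $\mathbf t=(\sin\phi,\cos\phi)$ and $\mathbf n=(\cos\phi,-\sin\phi)$. Then $\dot r=\mathcal I[\mathbf n,\dot q]$ and $M=J+N$, with
$$
(N(q)v)(s)=\mathbf n(s)\cdot\int_{[s,L]}\mathcal I[\mathbf n,v]\,d\mu,\qquad
\langle Q(q,v),\psi\rangle=-\int\mathcal I[\mathbf n,v]\cdot\mathcal I[\psi\mathbf t,v]\,d\mu .
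$$
Since $H^1(0,L)$ is a Banach algebra, the maps $N:V\to\mathcal L(H_{-1/4},L^2)$ and $Q:V\times H_{-1/4}\to V^*$ are analytic and bounded on bounded sets. For $v\in L^2$ we also have, uniformly in $q$,

$$\|Nv\|_{L^2}\le c\|v\|_{L^2},\qquad\|Q\|_{L^2}\le c\|v\|^2_{L^2}. \tag{6}$$

On $L^2$ we have $M\succeq J$. The identity $M^{-1}=J^{-1}(I-M^{-1}N)$ extends $M^{-1}$ to an operator on $H_{-1/4}$ that depends analytically on $q$.

*A semilinear form.* Following the idea of Pego (1987), set $z=d\,q+\Lambda^{-1}p$. The map $(q,p)\mapsto(z,p)$ is an isomorphism of $X$. With $v=M^{-1}p$ and $f=Q(q,v)+w\sin\phi+Au\in V^*$, equation (1) together with $\dot q=v$ is equivalent to

$$
\dot z+\frac kdz=\Lambda^{-1}\Big(\frac kdp+f\Big),\qquad
\dot p+\frac dJ\Lambda p=\frac dJ\Lambda M^{-1}Np-k\Lambda q+f. \tag{7}
$$

The operator $\mathcal A=\operatorname{diag}(k/d,\,(d/J)\Lambda)$ is sectorial on $Z=V\times H_{-2}$. Its domain is $V\times L^2$, and its fractional power space $Z^{7/8}$ is $X$. The right-hand side of (7) is an analytic map $X\to Z$, also in $(u,g)$, and is bounded on bounded sets.

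For such equations, Henry (1981, Theorems 3.3.3, 3.3.4, 3.5.2 and Section 3.4) proves the following.

- There is a unique local solution, and it continues as long as it stays bounded in $X$.
- It depends analytically on data and parameters, and in a locally Lipschitz way uniformly on compact time intervals.
- For $t>0$, it lies in the domain of $\mathcal A$ and is $C^1$ with values in $X$.

Consequently, for $t>0$, the velocity $v=\dot q$ is continuous in $V$ and $C^1$ in $H_{-1/4}$. This justifies pairing (1) with $v$, which gives (5). The solution stays bounded on finite intervals and is therefore global.

Finally, $E$ is continuous at every sampling instant after the initial one. Indeed, a solution starting in the domain of $\mathcal A$ is Hölder continuous in $X$ up to the initial time. The right-hand side of (7) is then Hölder continuous, and so the solution is continuous in the domain of $\mathcal A$ (Pazy 1983, Theorem 4.3.5).

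### A.2 Property 2

Let $j\ge1$, and let $\Delta_j$ be the integral of $\|\dot q\|^2$ over $[jT,(j+1)T]$. If $\Delta_j\ge2(c_0T+1)/d$, then (5) gives $E_{j+1}\le E_j-1$.

Otherwise, choose times $t_1$ and $t_2$ in the first and last thirds of the interval at which $\|\dot q\|^2\le3\Delta_j/T$. Integrate (1) between them. By Assumption 1 or (6), the momenta at $t_1,t_2$ and the integrals of $Q$, $D\dot q$ and $Au$ are bounded in $V^*$. The bounds depend only on the robot, $T$ and $\bar u$. Hence $\int_{t_1}^{t_2}\nabla U\,dt$ is bounded.

Now $q$ varies by at most $\sqrt{T\Delta_j}$, and $\nabla U$ is globally Lipschitz. So $\nabla U(q(t_2))$ is bounded, and coercivity bounds $q(t_2)$ and $E(t_2)$. By (5), $E_{j+1}\le E_*$ for a constant $E_*$.

Thus $E_{j+1}\le\max(E_j-1,E_*)$, and eventually $E(t)\le E_*+c_0T$. In Model R, this sublevel set serves as $\mathcal K(\bar u)$.

In Model C, $p$ eventually lies in a fixed ball of $L^2$, which is compact in $H_{-1/4}$. By (6), the right-hand side of the first equation in (7) eventually lies in a fixed compact convex set $\mathcal K_0\subset V$ containing zero. Variation of constants gives $\operatorname{dist}(z(t),\frac dk\mathcal K_0)\to0$. Take $\mathcal K(\bar u)$ to be the product of $\frac dk\mathcal K_0$ with that ball. The energy is bounded on this set.

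Under a constant input, $E-u^T\theta_a$ decreases by at least $d\Delta_j$ per step, and it is bounded along the orbits considered. Hence $\Delta_j\to0$. By continuous dependence, the solution starting at any limit point has constant $q$, so that point is a rest state.

### A.3 Property 3

Let $S=\nabla^2U(q_e)$. The linearized equations are $\dot q=v=M^{-1}p$ and $\dot p=-Dv-Sq+Au$. Write $\mathsf F=e^{T\mathcal L}$, where $\mathcal L$ is their generator.

In Model C, $\mathcal L$ is a lower-order perturbation of $-\mathcal A$. It generates an analytic semigroup on $Z$ and has domain $V\times L^2$. Linearizing (7) shows that $\mathsf F$ differs from $(z,p)\mapsto(e^{-kT/d}z,0)$ by an operator bounded from $X$ into $H_{7/4}\times L^2$. That operator is compact on $X$, which proves the first assertion.

Let $\zeta$ be an eigenvalue with $|\zeta|\ge1$. Its right and left eigenspaces are finite-dimensional and invariant under the semigroup. A matrix whose exponential is a multiple of the identity is diagonalizable. These spaces are therefore spanned by right and left eigenvectors of $\mathcal L$, with eigenvalues $\lambda$ such that $e^{\lambda T}=\zeta$.

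The right eigenvectors are $(\psi,\lambda M\psi)$ with $P_e(\lambda)\psi=0$.

A left eigenvector has the form $\xi(q,p)=\langle\omega,q\rangle+\langle p,\psi\rangle$ with $\omega\in V^*$ and $\psi\in V$. In Model C, this holds because $\xi=\zeta^{-1}\xi\mathsf F$ extends continuously to $Z$. Testing $\xi\mathcal L=\lambda\xi$ on states $(q,Mv)$ with $q,v\in V$ gives $\omega=(D+\lambda M)\psi$ and $-S\psi=\lambda\omega$. Thus again $P_e(\lambda)\psi=0$. Conversely, every such $\psi$ defines a functional $\xi$ that satisfies

$$\tfrac{d}{dt}\xi(x)=\lambda\xi(x)+u^TA^T\psi \tag{8}$$

along linearized solutions.

The imaginary part of $\langle P_e(\lambda)\psi,\bar\psi\rangle=0$ is
$$\operatorname{Im}\lambda\,\big(2\operatorname{Re}\lambda\,\langle M\psi,\bar\psi\rangle+\langle D\psi,\bar\psi\rangle\big)=0 .$$
Since $\operatorname{Re}\lambda\ge0$, the number $\lambda$ is real, and it is determined by $\zeta$. Finally, $\mathsf H(\psi,\lambda M\psi)=A^T\psi$, while (8) gives $\xi\mathsf Gu=\big(\int_0^Te^{\lambda t}dt\big)u^TA^T\psi$. This proves the equivalences. ∎

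## B Proof of Theorem 1

*Hidden modes.* A global minimizer of $U-u_\star^T\theta_a$ gives a point $e\in\mathcal B$ with $\nabla^2U\succeq0$. There $P_e(\lambda)\succ0$ for $\lambda>0$, and regularity excludes hidden modes with $\lambda=0$. So Lemma 2 applies to $\mathcal B$.

*The degree.* We claim that $\mathcal B$ is orientable and that the proper map $\mathrm{pr}:\mathcal B\to\mathbb R^m$ has degree $\pm1$.

In Model R, orient $\mathcal E$ as a regular level set of $\nabla U-Au$. The local degree of $\mathrm{pr}$ is then $\operatorname{sign}\det\nabla^2U$. At a regular value $u$ near $u_\star$, all equilibria lie on $\mathcal B$. Their signs add up to the Brouwer degree of $\nabla U-Au$ on a large ball. This degree is $1$, since the field points outward on the boundary.

In Model C, Steps 1–3 of Appendix D, which do not use Theorem 1, show that $\mathcal B$ is a line along which $u$ runs from $-\infty$ to $+\infty$. This proves the claim.

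*Twins.* The map $\iota(e)=(u_e,y_e)$ is proper and analytic. It is an immersion, because a nonzero tangent vector in the kernel of its derivative would give a hidden mode with rate zero. Its fibres are therefore finite.

Write $e\sim e'$ if $\iota(e)=\iota(e')$ and $\iota$ embeds suitable neighbourhoods of $e$ and $e'$ onto the same submanifold. This is an equivalence relation.

Suppose $\iota(e)=\iota(e')$. The image of a small neighbourhood $\mathcal N'$ of $e'$ is the zero set of an analytic map $\Gamma$ defined near $\iota(e)$. On a small connected neighbourhood $\mathcal N$ of $e$, there are two alternatives.

1. $\Gamma\circ\iota$ vanishes identically. Then $e\sim e'$, and each point of $\mathcal N$ is equivalent to exactly one point of $\mathcal N'$.
2. Its zero set is null, and discrete if $m=1$. Then no point of $\mathcal N$ is equivalent to a point of $\mathcal N'$.

By properness, all fibres near that of $e$ lie in the union of these finitely many neighbourhoods $\mathcal N'$. In particular, having no twin is an open condition. It remains to exclude the first alternative for $e\in\mathcal B$ and $e'\ne e$.

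The two alternatives show that the number of points outside $\mathcal B$ equivalent to $e$ is locally constant in $e\in\mathcal B$. It is zero over $u_\star$, so it is zero everywhere.

For $e\sim e'$, let $\epsilon(e,e')=\pm1$ according to whether the induced local diffeomorphism of $\mathcal B$ preserves orientation. The integer
$$\chi(e)=\sum_{e'\sim e}\epsilon(e,e')$$
is also locally constant, so it equals a constant $\chi$. A regular fibre of $\mathrm{pr}$ splits into equivalence classes, each contributing $\pm\chi$ to the degree. Therefore $\chi=\pm1$.

Since $\chi(e')=\epsilon(e,e')\chi(e)$ and $\chi\ne0$, all the signs are positive. Thus $\chi$ is the number of points in each class, and every class is a single point. ∎

## C Proof of Theorem 3

*Choice of the parameters.* The order of the following choices matters.

1. Fix the filter of Lemma 3. Choose $\varepsilon_d>0$ so that (4) applies whenever $\tilde x_j$ and all stored vectors have norm at most $\varepsilon_d$.
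2. Apply Lemma 5 to $e_d$, $\mathcal K(|u_d|+1)$ and $\varepsilon_d$. This gives $\tau_d$ and $\delta_d$, and we may take $\delta_d\le\min(1,\varepsilon_d)$.
3. By (4), there is an open neighbourhood $\mathcal W$ of $x_d$ such that, for small $\eta$, a Hold phase starting in $\mathcal W$ never ends.
4. Take $u_r$ and $e_1,\dots,e_I$ from Corollary 1. By Theorem 2, choose sequences $\mathbf u^i$ taking $x_{e_i}$ into $\mathcal W$. By continuity, there is $\varepsilon>0$ such that they still do so when the initial state and the inputs are perturbed by at most $\varepsilon$.
5. Let $\bar u$ exceed by one the norm of every input that the controller can command, and put $\mathcal K=\mathcal K(\bar u)$. Apply Lemma 5 to each $e_i$, with $\mathcal K$ and $\varepsilon$. Let $\tau$ be the largest length and $\delta$ the smallest tolerance obtained.

Take $\eta_0\le\min(\varepsilon,\delta/4,\delta_d/2)$, small enough for items 1 and 3. Every closed-loop orbit approaches $\mathcal K$, by Property 2.

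*Every Rest phase ends.* Under the exact input $u_r$, the orbit of any $x\in\mathcal K$ has some $x_{e_i}$ as a limit point. It therefore produces $\tau+1$ consecutive outputs at distance less than $\delta/4$ from $y_{e_i}$.

By continuity and compactness, there is $\delta'>0$ such that the same holds from every state within $\delta'$ of $\mathcal K$, under input errors of size $\delta'$. Reduce $\eta_0$ below $\delta'$. An endless Rest phase would come within $\delta'$ of $\mathcal K$ and would then pass its exit test.

*Some Hold phase never ends.* Otherwise there are infinitely many Rest phases, since Rest and Steer phases are finite. One of them begins after the orbit has entered the $\delta$-neighbourhood of $\mathcal K$ for good. When it ends with index $i$, Lemma 5 places the state within $\varepsilon$ of $x_{e_i}$. The next Steer phase ends in $\mathcal W$, and item 3 gives a contradiction.

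*Convergence.* During the final Hold phase, the true inputs and outputs stay within $\delta_d$ of $u_d$ and $y_d$. The orbit therefore approaches $\mathcal K(|u_d|+1)$, and item 2 gives $\|\tilde x_j\|<\varepsilon_d$ for all large $j$. The stored vectors have norm at most $\delta_d/2$. So (4) holds for all large $j$, and
$$\limsup_{j\to\infty}\|\Xi_j\|\le\frac{c\eta}{1-\gamma}.$$
Property 1 extends this bound to the times between samples. The case $\eta=0$ is Definition 2(i). Definition 2(ii) follows from (4) and item 3, because the controller starts in Hold. ∎

## D Proof of Theorem 4

We parametrize equilibria by shooting. Coron and Trélat (2004) and Bretl and McCarthy (2014) use related parametrizations.

**Step 1: the equilibrium equation.** At an equilibrium, $\phi$ is continuous and solves

$$k\phi''+w\sin\phi=0 \tag{9}$$

on each side of $\ell$. Let $\alpha(s;a)$ and $\beta(s;b)$ solve (9) on $[0,L]$ with
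$$\alpha(0)=\phi_0,\quad\alpha'(0)=a,\qquad\beta(L)=b,\quad\beta'(L)=0.$$
Gluing them at $\ell$ identifies $\mathcal E$ homeomorphically with the zero set in the $(a,b)$-plane of the analytic function
$$\Theta(a,b,\ell)=\alpha(\ell;a)-\beta(\ell;b).$$
The corresponding input is $u=k\,\partial_\ell\Theta$. By (9),

$$\alpha(\ell;a)=a\ell+O(1),\qquad\beta(\ell;b)=b+O(1),\qquad u=ka+O(1). \tag{10}$$

A nonzero element of $\ker\nabla^2U$ is a $C^1$ function that equals a nonzero multiple of $\partial_a\alpha$ on $[0,\ell]$ and of $\partial_b\beta$ on $[\ell,L]$. If it vanishes at $\ell$, both of these functions do. Conversely, if both vanish at $\ell$, their slopes there are nonzero and can be matched. Hence an equilibrium fails to be regular exactly when $\partial_a\Theta=\partial_b\Theta=0$.

**Step 2: large curvature.** The function $\alpha-as$ has a uniformly bounded derivative. Integration by parts gives $W(s):=\int_s^Lw\cos\alpha=O(1/|a|)$, uniformly in $s$. For $\psi\in V$ we have $\int w\cos\alpha\,\psi^2=2\int W\psi\psi'$. Hence there is $a_1$ such that

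$$\int_0^L\big(k\psi'^2-w\cos\alpha\,\psi^2\big)\ge\frac k2\|\psi\|^2\qquad\text{for }|a|\ge a_1. \tag{11}$$

If $\partial_a\alpha$ vanishes at $s_1>0$, the function $\psi=1_{[0,s_1]}\partial_a\alpha$ makes the left-hand side of (11) zero. Therefore $\partial_a\alpha>0$ on $(0,L]$ when $|a|\ge a_1$. For arbitrary $a$, the same test function and Poincaré's inequality give $w(0)s_1^2\ge\pi^2k$.

**Step 3: the principal branch.** Suppose all equilibria are regular. Then $\mathcal E$ is a one-dimensional manifold, closed in the $(a,b)$-plane. By (10) and Step 2, each $b$ of large modulus corresponds to exactly one $a$. So $\mathcal E$ is the union of a compact set and two rays, along which $u\to+\infty$ and $u\to-\infty$ respectively.

A noncompact component is a line with two ends at infinity. There is thus exactly one such component, and it contains both rays. The other components are finitely many loops. The line contains all equilibria with large $|u|$, so the arm is statically connected. It also contains an equilibrium of every input, so it is the only possible principal branch.

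**Proof of (a).** For $\ell=L$ we have $\partial_b\Theta=-1$. All equilibria are regular, and $\mathcal E$ is a graph over $a$. The pair $(u,\theta_a)$ determines $\phi(L)$ and $\phi'(L)=u/k$, so uniqueness for (9) excludes twins.

By (11), there are no hidden modes when $|a|\ge a_1$. By Theorem 1, only finitely many equilibria with $|a|\le a_1$ have one. Theorem 3 and Lemma 1 give the equivalence.

**Proof of (b).** Let $\Sigma$ be the set of $(a,b,\ell)$ with $0<\ell\le L$ at which $\Theta=\partial_a\Theta=\partial_b\Theta=0$. By Step 2 and (10), it is compact, and it does not meet $\{\ell=L\}$. A compact analytic set has finitely many connected components (Bierstone and Milman 1988). To prove that its projection on the $\ell$-axis is finite, it therefore suffices to prove that the projection is null.

Where $u\ne0$, we have $\partial_\ell\Theta\ne0$. The surface $\{\Theta=0\}$ is then locally a graph $\ell=\ell(a,b)$, and $\Sigma$ consists of its critical points. Sard's theorem applies.

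Where $u=0$, the shape is an equilibrium of the unactuated arm. These equilibria correspond to the zeros of the analytic function $a\mapsto\alpha'(L;a)=a+O(1)$, so they are finite in number. For each of them, $\ell$ must be one of the finitely many zeros of $\partial_a\alpha$.

Thus all equilibria are regular except for finitely many $\ell$. Step 3 and Theorems 1 and 3 complete the proof.

**Proof of (c).** Let $\phi_0=0$, and suppose that all equilibria are regular. The reflection $(q,u)\mapsto(-q,-u)$ maps the line $\mathcal B$ to itself and exchanges its ends. It therefore has a fixed point on $\mathcal B$, which can only be the upright equilibrium.

By Theorem 3, it remains to control three sets of pairs $(g,\ell)$. Each is a projection of a $\sigma$-compact set, and hence measurable.

1. *Some equilibrium is not regular.* For each $g$, this occurs for finitely many $\ell$, by the proof of (b).
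2. *The upright equilibrium has a twin.* A twin is a nonzero equilibrium of the unactuated arm with $q(\ell)=0$. For each $g$, there are finitely many nonzero equilibria of that arm. Each is analytic in $s$ and has finitely many zeros.
3. *The upright equilibrium has a hidden mode.* The Sturm–Liouville problem $k\psi''+g\mu([s,L])\psi=0$, $\psi(0)=\psi'(L)=0$, has countably many eigenvalues $g$, all simple. The zeros of its eigenfunctions form a countable set that does not contain $L$. For $\ell$ outside this set, the upright equilibrium is regular for every $g>0$. For small $g$, its Hessian is positive definite. Lemma 2, with parameter $g$, shows that hidden modes occur only for a discrete set of $g$.

By Fubini's theorem, all three sets are null. For $\ell=L$, the first two cases do not occur, by (a). ∎

## E Proof of Theorem 5

**(a)** Let $\omega_i(s)=\int_0^sR\varphi_i$. Differentiating the kinematics with respect to $q_i$ gives

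$$\partial_iR=\hat\omega_iR,\qquad\partial_ir(s)=\int_0^s(R\varphi_i)(\sigma)\times\big(r(s)-r(\sigma)\big)\,d\sigma. \tag{12}$$

The functions $R$ and $r$ are analytic in $q$, and (12) shows that their derivatives of each order are bounded uniformly in $q$. The mass matrix is positive definite, because $\sum_iv_i\omega_i\equiv0$ forces $v=0$. The gravitational energy $U_g$ has bounded gradient and Hessian. Thus Assumption 1 holds.

The equilibrium set is the preimage of $Kq_0$ under the map $(q,u)\mapsto Kq+\nabla U_g(q)-Au$. By Sard's theorem, all equilibria are regular for almost every $q_0$.

Now take $u=t\hat u$ with $|t|$ large. All equilibria of this input lie in a ball centred at $t\hat q$, whose radius does not depend on $t$. On that ball $\kappa=t\mathbf e_1+O(1)$, so
$$(R\mathbf e_2)'=R(\kappa\times\mathbf e_2)=t\,r'+O(1).$$
Integration gives $r(s)-r(\sigma)=O(1/|t|)$. By (12), $\partial_ir=O(1/|t|)$. Differentiating (12) once more gives $\partial_j\partial_ir=O(1/|t|)$.

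Hence $\nabla^2U=K+O(1/|t|)\succ0$ on the ball, and the input $t\hat u$ has exactly one equilibrium. This proves static connectedness. That equilibrium is also admissible. If $m=1$, the non-admissible points of $\mathcal B$ therefore lie in a compact set, and Theorem 1 shows that they are finite in number.

**(b)** Use the nodal rotations $q_1,\dots,q_n$ as coordinates, and put $h=L/n$. The Hessian of $U$ is tridiagonal, with
$$\partial_i\partial_{i+1}U\le-\frac kh+\frac{w(0)h}6<0 .$$
The equilibrium equations are $\partial_iU=0$ for $i<n$ and $\partial_nU=u$. By this uniform bound, they successively determine $q_2,\dots,q_n$ and $u$ as analytic functions of $q_1\in\mathbb R$. So $\mathcal E$ is a single curve.

A null vector of the Hessian with $\psi_n=0$ vanishes by backward recursion, so every equilibrium is regular. The large-input argument in (a) holds for every $q_0$, and it leaves only finitely many non-admissible points. Theorem 3 applies to all the others. ∎
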